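# Sharp Common-State Error Rates for Adjoint-to-Control Recovery in Constrained Terminal-Wealth Portfolio Choice

Claude

*Autonomous unpublished manuscript*

## Abstract

Adjoint-to-control recovery harvests Pontryagin adjoints from a near-optimal reference policy and decodes them at other states. Its existing error bound assumes that a value loss $\varepsilon$ causes an adjoint error of order $\sqrt\varepsilon$ at those states. We determine what the value loss alone implies. We assume bounded relative risk aversion, polytope constraints that permit cash, jointly nondegenerate return and factor noise, a smooth value function, and Lipschitz optimal weights $\pi^*$. Errors are measured on a compact region where the optimal state density is bounded above and below.

Let $\Phi(\varepsilon)$ be the largest volume of a subset of this region over which $|\pi^*|^2$ integrates to at most $\varepsilon$. The worst squared error of an $\varepsilon$-optimal feedback has exact order $\Phi(\varepsilon)$. The same modulus bounds the squared error of the decoded weights and the truncated squared error of the adjoint input. The adjoint bound is attained when risk aversion is at least one, the second-order adjoint lies strictly below the value curvature, and the marginal value has Lipschitz second derivatives. The square-root rate then holds exactly when the optimal portfolio is nowhere all cash. In an explicit one-asset model, a sign change of $\pi^*$ lowers the rate to $\varepsilon^{1/6}$, and a binding short-sale ban prevents convergence.

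## 1 Introduction

Dynamic portfolio problems in the tradition of Merton (1971) seldom have explicit solutions under constraints. Jeon, Huh, Koo and Lim (2026) treat them in two stages. A trained *reference policy* supplies the first- and second-order adjoints of Peng (1990), and a local quadratic program, the *decoder*, converts those adjoints into weights.

The two stages concern different states. The value loss $\varepsilon$ of the reference reflects only the states that it visits, whereas the decoder is evaluated on a deployment region. Theorem 2 of Jeon et al. therefore assumes a *common-state bridge*: at the deployment states, reference and optimal adjoints differ by $O(\sqrt\varepsilon)$ in $L^2$ (their Assumption D.2). The iteration of Huh, Kim and Jeong (2026) is analyzed through uniform residual bounds and occupation hypotheses. We ask how much of the deployment region a near-optimal reference can avoid, and how wrong its adjoints can be there.

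In discrete time such questions are usually handled by assuming a bounded density ratio (Kakade and Langford, 2002; Munos and Szepesvári, 2008). For drift controls, Girsanov's theorem compares the two laws. Risky weights, however, change the volatility and can switch it off. The estimates of Krylov and Safonov (1980) need uniform ellipticity. The entropy bounds of Bogachev, Röckner and Shaposhnikov (2016) and Ren and Wang (2023) also involve derivatives of the difference between the diffusion matrices. Value loss controls neither. Bokanowski et al. (2026) allow degeneracy but work in the opposite direction, from feedback approximation to value error.

Our answer depends on the cost of holding cash. A policy that holds cash on many thin layers of wealth spends almost all its time in them, so its behavior between the layers costs almost nothing. Holding cash loses utility at a rate of order $|\pi^*|^2$. We show that, up to constants, there is no cheaper way to hide a given volume of states. Under Assumptions 1–2 below, we prove three results.

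(i) *Weighted coverage.* After weighting by $|\pi^*|^2$, the occupation measure of any admissible control is comparable to Lebesgue measure on the deployment region, up to an additive error of order $\varepsilon$. The control may be degenerate, discontinuous and non-Markov.

(ii) *Recovery without a bridge assumption.* The squared error of the decoded weights and the truncated squared adjoint error are $O(\Phi(\varepsilon))$, plus the fitting error on reference rollouts. Here $\Phi(\varepsilon)$ is the largest volume over which $|\pi^*|^2$ integrates to at most $\varepsilon$.

(iii) *Matching lower bounds.* In every model considered, the squared error of the reference feedback can be of order $\Phi(\varepsilon)$. Under the additional Assumption 3, so can the truncated squared error of its exact adjoints.

The upper bounds use the time derivative of the Wasserstein distance. Bolley, Gentil and Guillin (2012) exploited the resulting dissipation term for additive noise. Alfonsi, Jourdain and Kohatsu-Higa (2015) carried out the differentiation for two different diffusion matrices. We keep the dissipation in the degenerate case and convert it into a weighted volume estimate. The lower bounds use a periodic corrector, as in homogenization (Bensoussan, Lions and Papanicolaou, 1978).

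All conclusions concern terminal-wealth utility and a compact deployment region, and constants may depend on dimension. Section 2 gives the model, Section 3 the results, and Section 4 two analytical benchmarks. The longer proofs are in Appendices A–C.

## 2 Constrained Portfolio Problem and Adjoint Inputs

### 2.1 Model and Feasible Weights

The state is $S_t=(z_t,Y_t)\in\mathbb R^d$, where $X_t=e^{z_t}$ is wealth and $Y_t$ is a possibly empty vector of factors. We write $s=(z,y)$ and $x=e^z$. On the augmented filtration of a Brownian motion $W$,

$$
\begin{aligned}
dz_t&=\big(r+\pi_t^\top\alpha-\tfrac12\pi_t^\top\Sigma\pi_t\big)dt+\pi_t^\top v\,dW_t,\\
dY_t&=\beta_Y\,dt+\sigma_Y\,dW_t,\qquad S_0=s_0 .
\end{aligned}
$$

Coefficients are evaluated at $(t,Y_t)$, and $\Sigma=vv^\top$. Denote the state diffusion matrix by $\sigma(t,s,\pi)$ and the generator by $\mathcal L^\pi$. An admissible control is a progressively measurable process with values in $\mathcal K\subset\mathbb R^n$. The objective is $J(\pi)=\mathbb E\,U(X_T)$.

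**Assumption 1 (Market, Constraints, and Preferences).**

(i) *Coefficients.* The functions $r,\alpha,v,\sigma_Y,\beta_Y$ are Lipschitz in $(t,y)$, and all except $\beta_Y$ are bounded. The joint covariance $\binom{v}{\sigma_Y}\binom{v}{\sigma_Y}^{\!\top}$ is uniformly positive definite.

(ii) *Constraints.* The set $\mathcal K\ne\{0\}$ is a compact convex polytope containing $0$.

(iii) *Utility.* We have $U\in C^3(0,\infty)$ and $U'>0$. The relative risk aversion $A=-xU''/U'$ lies between two positive constants, and $xA'(x)$ is bounded.

Put $\varphi_1(z)=xU'(x)$ and $\varphi_2(z)=x^2U''(x)$. Then $|\varphi_i|+|\varphi_i'|\le C\varphi_1$ and $\varphi_1^{\pm1}\le Ce^{C|z|}$. Log wealth has bounded coefficients, so $\sup_te^{C|z_t|}$ has moments of all orders, uniformly in the control. We use this without further comment.

### 2.2 Fixed-Latent Adjoints and the Decoder

Following Jeon et al., differentiate the payoff in current wealth while the realized weight process is held fixed. The wealth components of the adjoints are

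$$
\lambda_t=X_t^{-1}\mathbb E_t\varphi_1(z_T),\qquad P_t=X_t^{-2}\mathbb E_t\varphi_2(z_T).
$$

Let the row $Z_t$ be the Brownian coefficient of $\lambda$, and set

$$
\chi_t=Z_t-X_tP_t\,\pi_t^\top v,\qquad \vartheta_t=(\lambda_t,\chi_t,P_t).
$$

In their notation $\chi=\zeta^X+P^{XY}\sigma_Y$. The shifted row and the mixed block enter their decoder only through this sum. Given an input $\vartheta$, the decoder maximizes over $\mathcal K$ the function

$$
\mathbb H(\pi;\vartheta)=x\,\pi^\top(\lambda\alpha+v\chi^\top)+\tfrac12x^2P\,\pi^\top\Sigma\pi .
$$

For a Lipschitz feedback $\pi(t,s)$, adjoints at an arbitrary state are obtained by restarting there. Define

$$
H_i^\pi(t,s)=\mathbb E_{t,s}\varphi_i(z_T),\qquad \lambda^\pi=H_1^\pi/x,\qquad P^\pi=H_2^\pi/x^2,
$$

$$
Z^\pi(t,s)=\lim_{k\to\infty}k\,\mathbb E_{t,s}\big[\lambda^\pi(t+\tfrac1k,S_{t+1/k})\,(W_{t+1/k}-W_t)^\top\big],
$$

with $Z^\pi=0$ where the limit does not exist. These give the *restart field* $\vartheta^\pi=(\lambda^\pi,\chi^\pi,P^\pi)$.

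Along the rollout, $\vartheta^\pi(t,S_t)=\vartheta_t$ almost everywhere. This follows from the Markov property and Lebesgue differentiation in time, with the maximal function as dominating variable. On any open set where $H_1^\pi$ is $C^{1,2}$, Itô's formula gives

$$
x\chi^\pi=\Upsilon^\pi\,\pi^\top v+(\nabla_yH_1^\pi)^\top\sigma_Y,
\qquad \Upsilon^\pi:=\partial_zH_1^\pi-H_1^\pi-H_2^\pi . \tag{1}
$$

### 2.3 Optimal Benchmark and Deployment Region

The deployment region is $\mathcal D=[t_0,t_1]\times B$, where $0<t_0<t_1<T$ and $B$ is a compact box with nonempty interior. Stars denote objects of the optimal feedback.

**Assumption 2 (Regular Optimal Benchmark).**

(i) *Verification.* The HJB equation $V_t+\max_{\pi\in\mathcal K}\mathcal L^\pi V=0$, $V(T,\cdot)=U$, has a continuous solution that is $C^{1,2}$ for $t<T$. It satisfies $|V|\le Ce^{C|z|}$ and $-x^2V_{xx}\ge c\varphi_1$, and its maximizer $\pi^*$ is Lipschitz in $(t,s)$.

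(ii) *Target adjoints.* The fields $H_1^*,H_2^*$ are $C^{1,2}$ for $t<T$, with first and second derivatives in $s$ bounded by $C\varphi_1$.

(iii) *Optimal visitation.* On a neighborhood of $B$, the law of $S_t^*$ has a density between two positive constants, uniformly for $t\in[t_0,t_1]$.

Nothing is assumed about the reference. From now on, $c,C>0$ depend only on the model and $\mathcal D$, and integrals without a displayed measure are Lebesgue integrals. Set

$$
\kappa=|\pi^*|,\qquad \varepsilon(\pi)=V(0,s_0)-J(\pi),\qquad \mathcal G(t,s,\pi)=-(V_t+\mathcal L^\pi V)(t,s).
$$

**Lemma 1 (Loss identity and target input).** *Under Assumptions 1–2,*

$$
\varepsilon(\pi)=\mathbb E\int_0^T\mathcal G(t,S_t,\pi_t)\,dt\ \ge\ c\,\mathbb E\int_0^T\varphi_1(z_t)\,|\pi_t-\pi^*(t,S_t)|^2dt. \tag{2}
$$

*On $\mathcal D$ we have $\mathcal G(t,s,0)\le C\kappa^2$, $\lambda^*=V_x$, and $\Upsilon^*=x^2(V_{xx}-P^*)\ge0$. The decoder maps $\vartheta^*$ to $\pi^*$.*

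*Proof.* Itô's formula and localization give the identity. The function $\mathcal G$ is quadratic in $\pi$ with Hessian $-x^2V_{xx}\Sigma$. Its minimum over $\mathcal K$ is zero and is attained at $\pi^*$. This gives the inequality.

Since $\mathcal K$ is a polytope containing $0$, we have $2\pi^*\in\mathcal K$ whenever $\kappa$ is below a fixed threshold. In that case $a\mapsto\mathcal G(a\pi^*)$ is stationary at $a=1$, so $\mathcal G(0)=-\frac12x^2V_{xx}\pi^{*\top}\Sigma\pi^*$. Above the threshold, boundedness of $\mathcal G$ on $\mathcal D\times\mathcal K$ suffices.

The function $x'\mapsto\mathbb E_{t,s}U(x'X_T^*/x)$ lies below $V$ and touches it at $x$. Hence $\lambda^*=V_x$ and $P^*\le V_{xx}$, the classical relations in Yong and Zhou (1999, Chapter 5). By (1),

$$
\nabla_\pi\mathbb H(\pi^*;\vartheta^*)=xV_x\alpha+x^2V_{xx}\Sigma\pi^*+xv\sigma_Y^\top\nabla_yV_x=-\nabla_\pi\mathcal G(\pi^*).
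$$

Because $P^*<0$, the point $\pi^*$ is the unique maximizer of $\mathbb H(\cdot;\vartheta^*)$ on $\mathcal K$. ∎

## 3 From Reference Performance to Deployment States

### 3.1 Weighted Coverage

The occupation measure of a control is $\mu(E)=\mathbb E\int_0^T\mathbf 1_E(t,S_t)\,dt$.

**Theorem 1 (Weighted coverage).** *Suppose Assumptions 1–2 hold. For every admissible control with loss $\varepsilon$ and every Borel $f:\mathcal D\to[0,1]$,*

$$
\int_{\mathcal D}\kappa^2f\le C\Big(\int_{\mathcal D}\kappa^2f\,d\mu+\varepsilon\Big), \tag{3}
$$

$$
\int_{\mathcal D}\kappa^2f\,d\mu\le C\Big(\int_{\mathcal D}\kappa^2f+\varepsilon\Big). \tag{4}
$$

*Proof.* See Appendix A. ∎

To remove the weight, define the *cash modulus*

$$
\Phi(\varepsilon)=\sup\Big\{|E|:\ E\subset\mathcal D\text{ Borel},\ \int_E|\pi^*|^2\le\varepsilon\Big\}.
$$

Splitting a set into pieces of equal weight shows that $\Phi(k\varepsilon)\le k\Phi(\varepsilon)$ for integers $k\ge1$. Since $\kappa$ is bounded, $\Phi(\varepsilon)\ge c\varepsilon$ on bounded ranges of $\varepsilon$, and in particular for all attainable losses.

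Take $f=\mathbf 1_E$ in (3), where $E$ is the set on which the absolutely continuous part of $\mu$ has density below $1/(2C)$, less a null set carrying the singular part. This gives $\int_E\kappa^2\le2C\varepsilon$, so $|E|\le\Phi(2C\varepsilon)$. Hence, for every Borel $f:\mathcal D\to[0,1]$,

$$
\int_{\mathcal D}f\le C\Big(\int_{\mathcal D}f\,d\mu+\Phi(\varepsilon)\Big). \tag{5}
$$

### 3.2 End-to-End Recovery without a Bridge Assumption

Let $\widehat\vartheta$ be any Borel input field on $\mathcal D$. Its fitting error on the reference rollout is given by

$$
\delta_{\rm fit}^2=\mathbb E\int_0^T\mathbf 1_{\mathcal D}(t,S_t)\,|\widehat\vartheta(t,S_t)-\vartheta_t|^2dt .
$$

The restart field of a Lipschitz feedback has $\delta_{\rm fit}=0$. Let $\widehat\pi$ be a Borel maximizer of $\mathbb H(\cdot;\widehat\vartheta)$ over $\mathcal K$. Its true local gap is $G^{\rm qp}=\mathbb H(\pi^*;\vartheta^*)-\mathbb H(\widehat\pi;\vartheta^*)$.

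**Theorem 2 (Common-state upper bounds).** *Suppose Assumptions 1–2 hold. For every admissible reference with loss $\varepsilon$,*

$$
\int_{\mathcal D}\Big(1\wedge|\widehat\vartheta-\vartheta^*|^2+|\widehat\pi-\pi^*|^2+G^{\rm qp}\Big)\le C\big(\Phi(\varepsilon)+\delta_{\rm fit}^2\big). \tag{6}
$$

*If the reference has the form $\pi_t=\pi^{\rm ref}(t,S_t)$ with $\pi^{\rm ref}$ Borel and $\mathcal K$-valued, then also*

$$
\int_{\mathcal D}|\pi^{\rm ref}-\pi^*|^2\le C\,\Phi(\varepsilon). \tag{7}
$$

*Proof.* Appendix B proves the rollout estimate

$$
\mathbb E\int_0^T\mathbf 1_{\mathcal D}(t,S_t)\,|\vartheta_t-\vartheta^*(t,S_t)|^2dt\le C\varepsilon. \tag{8}
$$

Thus $f=1\wedge|\widehat\vartheta-\vartheta^*|^2$ has $\mu$-integral at most $C(\varepsilon+\delta_{\rm fit}^2)$, and (5) bounds the first term of (6).

The function $\mathbb H(\cdot;\vartheta^*)$ is uniformly strongly concave on $\mathcal D$. Also, $\mathbb H$ is linear in its input, and $\widehat\pi$ is optimal for $\widehat\vartheta$. Therefore

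$$
c|\widehat\pi-\pi^*|^2\le G^{\rm qp}\le C|\widehat\vartheta-\vartheta^*|\,|\widehat\pi-\pi^*|.
$$

The other two terms of (6) are bounded, so both are at most $Cf$. Finally, (7) follows from (2) and (5). ∎

These bounds extend to any deployment law with bounded density on $\mathcal D$, including uniform held-out states and the optimal state. For restart fields, $\lambda$ and $P$ are uniformly bounded on $\mathcal D$, so the truncation affects only $\chi$. It can be dropped on any class of uniformly bounded inputs.

### 3.3 Matching Lower Bounds

By (1), a wrong reference action enters the adjoint input with coefficient $\Upsilon^\pi$. At the optimum this coefficient is the gap $x^2(V_{xx}-P^*)$.

**Assumption 3 (Strict Curvature Gap).** We have $A\ge1$. On $\mathcal D$, $P^*<V_{xx}$, and $\nabla_s^2H_1^*$ is Lipschitz in $s$, uniformly in $t$.

**Theorem 3 (Errors hidden from the rollout).** *Suppose Assumptions 1–2 hold. There are $c,\varepsilon_0>0$ with the following property. For every $0<\varepsilon\le\varepsilon_0$ and $\eta>0$, there are a Lipschitz feedback $\pi^{\rm ref}$ with loss at most $\varepsilon$ and a Borel set $E\subset\mathcal D$ such that:*

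**(a) Reference action.** *$|E|\ge c\,\Phi(\varepsilon)$, $\mu(E)\le\eta$, and $|\pi^{\rm ref}-\pi^*|\ge c$ on $E$.*

**(b) Exact adjoints.** *If Assumption 3 also holds, the restart field satisfies $|\chi^{\rm ref}-\chi^*|\ge c$ on $E$.*

**(c) Decoded weights.** *If, in addition to Assumption 3, $v\sigma_Y^\top=0$, $0\in\operatorname{int}\mathcal K$, and $\pi^*$ has a zero in $\mathcal D$, then the weights decoded from the restart field satisfy $|\widehat\pi-\pi^*|\ge c$ on $E$.*

*Proof.* See Appendix C. ∎

**Corollary 1 (Exact common-state rate).** *Take suprema over Lipschitz feedbacks with loss at most $\varepsilon$, and let $\varepsilon\downarrow0$. Under Assumptions 1–2,*

$$
\sup\int_{\mathcal D}|\pi^{\rm ref}-\pi^*|^2\asymp\Phi(\varepsilon).
$$

*Under Assumptions 1–3,*

$$
\sup\int_{\mathcal D}1\wedge|\vartheta^{\rm ref}-\vartheta^*|^2\asymp\Phi(\varepsilon).
$$

*In either case, the supremum is $O(\varepsilon)$ if and only if $\pi^*$ has no zero in $\mathcal D$. It tends to zero if and only if the zero set of $\pi^*$ in $\mathcal D$ is null.*

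*Proof.* Theorems 2–3 give the orders. With $m(a)=|\{\kappa\le a\}\cap\mathcal D|$, we have for every $a>0$

$$
\min\{m(a),\varepsilon/a^2\}\le\Phi(\varepsilon)\le m(a)+\varepsilon/a^2. \tag{9}
$$

If $\kappa$ has no zero, then $m(a)=0$ for small $a$. If it has a zero, then $m(a)>0$ for all $a>0$ by continuity, so $\Phi(\varepsilon)/\varepsilon\to\infty$. Finally, $\Phi\ge m(0)$ by definition, so (9) gives $\Phi(0+)=m(0)$. ∎

Inequality (9) gives the following rates.

| Optimal weights on $\mathcal D$ | Order of $\Phi(\varepsilon)$ | Worst $L^2$ error |
|---|---|---|
| Never zero | $\varepsilon$ | $\varepsilon^{1/2}$ |
| Simple zero along a hypersurface | $\varepsilon^{1/3}$ | $\varepsilon^{1/6}$ |
| $m(a)\asymp a^k$ as $a\downarrow0$ | $\varepsilon^{k/(k+2)}$ | $\varepsilon^{k/(2k+4)}$ |
| Zero on a set of positive volume | $1$ | $1$ |

**Remark 1 (Scope of the lower bounds).** The row $\chi$ is a bounded linear function of the adjoint tuple of Jeon et al. Under Assumptions 1–3, a zero of $\pi^*$ in $\mathcal D$ therefore rules out their square-root bridge at the optimal states with a constant uniform over references. This does not contradict their theorem, which assumes the bridge.

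The references in Theorem 3 have no common Lipschitz bound. For feedbacks with Lipschitz constant at most $L$, the Wasserstein estimate in Appendix A bounds the left side of (7) by $C(1+L^2)\varepsilon$. Corollary 1 describes what remains when only the value loss is known.

## 4 Analytical Benchmarks

### 4.1 Can the Bridge Fail with One Asset and No Factor?

Take $n=1$, $r=0$, $v=1$, and a deterministic Lipschitz excess return with $|\alpha(t)|\le1$. Either let $\mathcal K=[-1,1]$ and $\bar\alpha=\alpha$, or let $\mathcal K=[0,1]$ and $\bar\alpha=\alpha^+$. Assume that $\bar\alpha$ is not identically zero on $[0,t_0]$ and not identically zero on $[t_1,T]$. Define the utility by

$$
(U')^{-1}(e^{-\xi})=e^{\xi/4}+e^{\xi/2},
$$

so that $A$ is nonconstant with values in $(2,4)$. Put

$$
\mathcal X(t,\xi)=\sum_{p\in\{1/4,\,1/2\}}\exp\Big(p\xi-\tfrac12p(1-p)\int_t^T\bar\alpha^2\Big).
$$

Direct substitution shows that, at $x=\mathcal X(t,\xi)$,

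$$
V_x=e^{-\xi},\qquad \pi^*=\bar\alpha\,\partial_\xi\log\mathcal X,\qquad d\xi_t=\bar\alpha\,dW_t+\tfrac12\bar\alpha^2dt .
$$

The map $\xi\mapsto\log\mathcal X$ has derivative in $(\frac14,\frac12)$ and bounded higher derivatives, and $\xi_t$ is Gaussian. This gives Assumptions 1–2 and the smoothness in Assumption 3.

Let $\widetilde{\mathbb E}$ be the conditional expectation reweighted by $X_T^*U'(X_T^*)$. As in Kramkov and Sîrbu (2006), differentiating the budget constraint expresses the value curvature as a harmonic mean. The second-order adjoint is the corresponding arithmetic mean:

$$
-\frac{xV_{xx}}{V_x}=\frac1{\widetilde{\mathbb E}[1/A(X_T^*)]}<\widetilde{\mathbb E}[A(X_T^*)]=-\frac{xP^*}{V_x}\qquad\text{on }\mathcal D.
$$

Thus Assumption 3 holds. By (1), the optimal wealth-row shift is nonzero wherever $\bar\alpha\ne0$, a case not covered by the benchmarks of Jeon et al.

Suppose $\mathcal K=[-1,1]$ and $|\alpha(t)|\asymp|t-\bar t|$ on $[t_0,t_1]$ for some $\bar t\in(t_0,t_1)$. Then the worst $L^2(\mathcal D)$ error of the decoded weights has exact order $\varepsilon^{1/6}$, even with exact adjoints and an exact QP solve.

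Suppose instead that $\mathcal K=[0,1]$ and $\alpha\le0$ on a subinterval of $[t_0,t_1]$. Then the exact adjoint error can stay bounded away from zero while the loss tends to zero.

### 4.2 Is the Curvature Gap Needed?

Take logarithmic utility, $k$ assets, and $k$ independent Ornstein–Uhlenbeck factors:

$$
r=0,\quad v=(I_k,0),\quad\sigma_Y=(0,I_k),\quad\beta_Y=-y,\quad\alpha_j=\tanh y_j .
$$

Let the initial factors be positive, and let the interior of $B$ meet $\{y=0\}$. Then $\pi^*=\alpha$ for $\mathcal K=[-1,1]^k$ and $\pi^*=\alpha^+$ for $\mathcal K=[0,1]^k$. In both cases $V=z+\frac12\mathbb E_{t,y}\int_t^T|\pi^*|^2$.

To check Assumption 2(iii), let $\tau_0$ be the exit time of $Y$ from a small ball about its initial value. Given $Y$, the variable $z_t^*$ is Gaussian with bounded mean and with variance between $c\min(\tau_0,t_0/2)$ and $C$. Moreover, $\mathbb E\tau_0^{-1/2}<\infty$ and $\mathbb P(\tau_0>t_0/2)>0$. The Gaussian transition density of $Y$ from $t_0/2$ to $t$ now gives both density bounds.

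The worst squared feedback error therefore has order $\varepsilon^{k/(k+2)}$ with short sales and order one without them. Yet $H_1^\pi=1$ and $H_2^\pi=-1$ for every feedback, so restarting and decoding removes the error completely. Here $P^*=V_{xx}$. Hence the strict gap cannot be omitted from Theorem 3(b).

## 5 Conclusion

In the regular terminal-wealth models studied here, the cost of holding cash determines how much of a deployment region a near-optimal policy can avoid. The resulting modulus replaces the common-state bridge in the recovery bound. It is exact for reference feedbacks and, under Assumption 3, for their truncated adjoint error.

We have not determined the exact rate for restart adjoints when $P^*=V_{xx}$, as under power utility. The upper bound holds there but need not be attained. Consumption, spanned factors, and the expected utility of the decoded feedback are also not treated.

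## Appendix A. Proof of Weighted Coverage

We use two known results.

**(T1)** Let $p,q$ be positive smooth probability densities on $\mathbb R^d$ with finite second moments. The quadratic optimal map $\mathsf T$ from $q$ to $p$ is a smooth diffeomorphism. Its Jacobian is symmetric positive definite, and $p(\mathsf T)\det\nabla\mathsf T=q$ (Cordero-Erausquin and Figalli, 2019, Corollary 5; the case $d=1$ is elementary).

**(T2)** Suppose two weakly continuous curves of such densities satisfy $\partial_tp+\operatorname{div}j=0$ and $\partial_tq+\operatorname{div}j'=0$, with $\iint(|j|^2/p+|j'|^2/q)<\infty$. Then $w_t=W_2^2(p_t,q_t)$ is absolutely continuous, and for almost every $t$,

$$
\dot w_t=2\int(s-\mathsf T_t^{-1}s)\cdot j_t+2\int(s-\mathsf T_ts)\cdot j_t'
$$

(Ambrosio, Gigli and Savaré, 2008, Sections 8.3–8.5; see also Villani, 2009, Theorem 23.9).

Write $\Theta(a)=\min(a,a^2)$ and $M:N=\operatorname{tr}(M^\top N)$. Let $\|\cdot\|$ be the operator norm and $k_\delta$ the $N(0,\delta I)$ density.

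### A.1 Transport Dissipation

**Lemma A.1.** *Let $dS=\beta_tdt+\gamma_tdW$ and $dS'=b_0(t,S')dt+\sigma_0(t,S')dW'$ start from the same point, and let $\mu_t,\nu_t$ be their laws at time $t$. Assume that $\beta$ is square integrable, that $\gamma,\sigma_0$ are bounded, that $b_0,\sigma_0$ are Lipschitz, and that $\sigma_0\sigma_0^\top\succeq c\kappa^2I$. Put $p_t=\mu_t*k_\delta$, $q_t=\nu_t*k_\delta$, $u_t=\mathsf T_t-\mathrm{id}$, and*

$$
e_t=\mathbb E\big[|\beta_t-b_0(t,S_t)|^2+|\gamma_t-\sigma_0(t,S_t)|^2\big],\qquad
\mathcal R_t=\int\Theta(\|\nabla u_t\|)\,\big[(\kappa^2\nu_t)*k_\delta\big].
$$

*Then, for almost every $t$ and with constants independent of $\delta$,*

$$
\dot w_t+c\,\mathcal R_t\le C(w_t+e_t+\delta). \tag{10}
$$

*Proof.* **Step 1: differentiation.** By Itô's formula, $p$ has flux

$$
j=\mathbb E[\beta_tk_\delta(\cdot-S_t)]-\tfrac12\operatorname{Div}\mathcal A,\qquad
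\mathcal A=\mathbb E[\gamma_t\gamma_t^\top k_\delta(\cdot-S_t)].
$$

Let $\widetilde S=S_t+\sqrt\delta\,\Gamma$, with $\Gamma$ an independent standard Gaussian vector. Then $j/p$ is the conditional expectation of $\beta_t+\gamma_t\gamma_t^\top\Gamma/(2\sqrt\delta)$ given $\widetilde S$, and is therefore square integrable. The same holds for $q$, with $\widetilde S'$ defined likewise. So (T2) applies.

Integration by parts gives

$$
-\int(s-\mathsf T^{-1}s)\cdot\operatorname{Div}\mathcal A=\int(I-\nabla\mathsf T^{-1}):\mathcal A .
$$

To justify it, insert cutoffs increasing to one. The displacement is integrable against $|\mathcal A|+|\operatorname{Div}\mathcal A|$ by Cauchy–Schwarz, and monotone convergence applies to $\nabla\mathsf T^{-1}:\mathcal A\ge0$. The $q$ term is handled in the same way.

For fixed $t$, glue the two probability spaces so that $\widetilde S=\mathsf T(\widetilde S')$. Set $N=\nabla\mathsf T(\widetilde S')$ and $\gamma'=\sigma_0(t,S'_t)$. Then

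$$
\dot w_t=2\,\mathbb E\big[(\widetilde S-\widetilde S')\cdot(\beta_t-b_0(t,S'_t))\big]
+\mathbb E\big[\gamma_t\gamma_t^\top:(I-N^{-1})+\gamma'\gamma'^\top:(I-N)\big].
$$

**Step 2: the matrix term.** Let $\mathbf e$ be a unit eigenvector of $N$ with eigenvalue $\varrho$. Put $g=\gamma_t^\top\mathbf e$ and $g'=\gamma'^\top\mathbf e$. Then

$$
\begin{aligned}
(1-\varrho^{-1})|g|^2+(1-\varrho)|g'|^2&=|g-g'|^2-\varrho^{-1}|g-\varrho g'|^2\\
&\le2|g-g'|^2-\frac{(\varrho-1)^2}{\varrho+1}|g'|^2 .
\end{aligned}
$$

The inequality is Cauchy–Schwarz applied to $(\varrho-1)g'=(g-g')-(g-\varrho g')$.

We have $|g'|^2\ge c\kappa(t,S_t')^2$ and $(\varrho-1)^2/(\varrho+1)\ge\Theta(|\varrho-1|)/3$. Summing over an eigenbasis bounds the matrix term by $2\mathbb E|\gamma_t-\gamma'|^2-c\mathcal R_t$. Since $\mathbb E|S_t-S_t'|^2\le C(w_t+\delta)$, the Lipschitz bounds give (10). ∎

### A.2 A Weighted Volume Estimate

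The dissipation grows only linearly for large $\nabla u$, so it does not directly control the Jacobian determinant. The next lemma measures the image of the bad set through its complement.

**Lemma A.2.** *Let $\rho:\mathbb R^d\to[0,\infty)$ be $\frac16$-Lipschitz, and let $\mathsf T=\mathrm{id}+u$ be a $C^1$ diffeomorphism. Put $\mathsf G=\{|u|<\rho/2,\ \|\nabla u\|\le1/2\}$. Then*

$$
\int_{\mathbb R^d\setminus\mathsf T(\mathsf G)}\rho^2\le C_d\,\mathcal I,\qquad
\mathcal I:=\int_{\{\rho>0\}}\big(|u|^2+\rho^2\Theta(\|\nabla u\|)\big).
$$

*Proof.* Fix a center $a$ with $\rho_a=\rho(a)>0$, and let $B_j$ be the open ball of radius $j\rho_a$ about it. On $B_3$ we have $\rho_a/2\le\rho\le3\rho_a/2$. Choose $\psi\in C_c^2(B_2)$ with $\mathbf 1_{B_1}\le\psi\le1$ and $|\nabla^i\psi|\le C\rho_a^{-i}$ for $i=1,2$.

If $s\in\mathsf G$ and $\mathsf Ts\in B_2$, then $|s-a|<\frac52\rho_a+\frac1{12}|s-a|$, so $s\in B_3$. Since $\int\operatorname{div}(\psi u)=0$, a change of variables gives

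$$
|B_1\setminus\mathsf T(\mathsf G)|\le\int_{B_3}\Big[\psi+\operatorname{div}(\psi u)-\mathbf 1_{\mathsf G}\,\psi(\mathsf T)\det\nabla\mathsf T\Big].
$$

On $\mathsf G$, the first two terms are the first-order Taylor expansion of the third. The integrand is therefore at most $C(|u|^2/\rho_a^2+\|\nabla u\|^2)$.

On $B_3\setminus\mathsf G$, the integrand is at most $C(1+|u|/\rho_a+\|\nabla u\|)$, and either $|u|\ge\rho_a/4$ or $\|\nabla u\|>1/2$. Together the two cases give

$$
|B_1\setminus\mathsf T(\mathsf G)|\le C\int_{B_3}\big(\rho_a^{-2}|u|^2+\Theta(\|\nabla u\|)\big).
$$

Multiply by $\rho_a^{2-d}$ and integrate over $a\in\{\rho>0\}$. A point $s$ belongs to $B_1$ whenever $|s-a|<\rho(s)/2$, and it belongs to $B_3$ only if $|s-a|<6\rho(s)$. In both cases $\rho_a\asymp\rho(s)$. Fubini's theorem completes the proof. ∎

### A.3 Proof of Theorem 1

**Step 1: removing the utility weight.** For an admissible control, let $L$ be the stochastic exponential of $\int(1-A(X))\pi^\top v\,dW$, and set $d\mathbb Q=L_Td\mathbb P$. We have $(\log\varphi_1)'=1-A$, and $xA'$ is bounded. Itô's formula therefore gives

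$$
c\,\varphi_1(z_t)\le L_t\le C\,\varphi_1(z_t). \tag{11}
$$

Under $\mathbb Q$, the state drift gains the term $(1-A)\sigma v^\top\pi$, which is Lipschitz in $(t,s,\pi)$.

Apply Lemma A.1 to the reference and optimal states, each under its own tilted measure. Assumption 1(i) and boundedness of $\kappa$ give $\sigma^*\sigma^{*\top}\succeq c\kappa^2I$. By (2) and (11), $\int_0^Te_t\,dt\le C\varepsilon$.

Since $w_0=0$, Gronwall's lemma gives $\sup_tw_t\le C(\varepsilon+\delta)$. By (10), $\mathcal R_t$ is then dominated by a function with integral at most $C(\varepsilon+\delta)$.

By (11), tilted and original laws are comparable on bounded sets. Hence Assumption 2(iii) holds for the tilted optimal law, and it suffices to prove (3)–(4) for the tilted occupation measure.

**Step 2: comparison at a fixed time.** Let $\psi_B$ be a Lipschitz cutoff equal to one on $B$, with compact support in the neighborhood of Assumption 2(iii). Let $\Lambda$ be a Lipschitz constant of $\kappa$. For $t\in[t_0,t_1]$, set

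$$
\rho=c_0\,\psi_B\,(\kappa-\Lambda\sqrt\delta)^+,
$$

with $c_0$ fixed so that $\rho$ is $\frac16$-Lipschitz in $s$.

For small $\delta$, we have $c\le q_t\le C$ on the support of $\psi_B$. Integrating over a ball of radius $\sqrt\delta$ also gives $(\kappa^2\nu_t)*k_\delta\ge c\rho^2$. Thus $\mathcal I\le C(w_t+\mathcal R_t)$.

By (T1), $c\le p_t\le C$ on $\mathsf T(\mathsf G)$. Lemma A.2 bounds the $\rho^2$-weighted volume of the complement. For its weighted mass, use $\rho(\mathsf T)\le\rho+|u|/6$, together with $\rho^2\le4|u|^2+4\rho^2\Theta(\|\nabla u\|)$ off $\mathsf G$:

$$
\int_{\mathbb R^d\setminus\mathsf T(\mathsf G)}\rho^2p_t=\int_{\mathbb R^d\setminus\mathsf G}\rho(\mathsf T)^2q_t\le C(w_t+\mathcal R_t).
$$

Consequently, for $0\le f\le1$,

$$
\begin{aligned}
\int\rho^2f&\le C\Big(\int\rho^2fp_t+w_t+\mathcal R_t\Big),\\
\int\rho^2fp_t&\le C\Big(\int\rho^2f+w_t+\mathcal R_t\Big).
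\end{aligned}
$$

**Step 3: the limit.** Take $f$ continuous, integrate over $[t_0,t_1]$, and let $\delta\downarrow0$. Then $\rho\to c_0\psi_B\kappa$ uniformly and $p_t\to\mu_t$ weakly. This gives both inequalities with weight $\psi_B^2\kappa^2$.

Approximation in $L^1$ of the sum of the two weighted measures extends them to Borel $f$. Taking $f=0$ outside $\mathcal D$ proves (3)–(4). ∎

## Appendix B. Adjoint Stability along the Reference Rollout

We prove (8). For $i=1,2$, put

$$
M^i_t=\mathbb E_t\varphi_i(z_T),\qquad\Delta^i_t=M_t^i-H_i^*(t,S_t).
$$

The field $H_i^*$ solves the backward equation of $\pi^*$. Hence

$$
d\Delta^i=-R^i\,dt+\Xi^i\,dW,\qquad\Delta_T^i=0,\qquad R^i=(\mathcal L^{\pi_t}-\mathcal L^{\pi^*})H_i^*,
$$

for a row process $\Xi^i$. Assumption 2(ii) gives $|R^i|\le C\varphi_1|\pi_t-\pi^*|$.

The process $1/\varphi_1(z_t)$ has bounded relative drift and volatility. For a large constant $K$, Young's inequality shows that the drift of $e^{Kt}(\Delta^i)^2/\varphi_1$ is at least

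$$
e^{Kt}\varphi_1^{-1}\big[(\Delta^i)^2+\tfrac12|\Xi^i|^2-(R^i)^2\big].
$$

Taking expectations and using (2),

$$
\mathbb E\int_0^T\frac{(\Delta^i)^2+|\Xi^i|^2}{\varphi_1}\,dt\le C\,\mathbb E\int_0^T\varphi_1|\pi_t-\pi^*|^2dt\le C\varepsilon. \tag{12}
$$

The product rule applied to $\lambda=e^{-z}M^1$ gives

$$
X_t\chi_t=\Xi_t^1+(\nabla_sH_1^*)^\top\sigma(t,S_t,\pi_t)-(M_t^1+M_t^2)\,\pi_t^\top v .
$$

Comparing with (1), we obtain on $\mathcal D$

$$
|\vartheta_t-\vartheta^*(t,S_t)|\le C\big(|\Delta_t^1|+|\Delta_t^2|+|\Xi_t^1|+|\pi_t-\pi^*(t,S_t)|\big).
$$

Since $\varphi_1\asymp1$ on $\mathcal D$, (2) and (12) prove (8). ∎

## Appendix C. Proof of Theorem 3

**Step 1: where to hold cash.** Let $\varepsilon\le1$, write $\Phi=\Phi(\varepsilon)$, and put $h=\sqrt{2\varepsilon/\Phi}\le C$. By (9), $m(h)\ge\Phi/2$.

Divide each edge of $\mathcal D$ into $\lceil1/h\rceil$ equal parts. Let $\mathcal C$ be the union of the cells that meet $\{\kappa\le h\}$. Then $|\mathcal C|\ge\Phi/2$, and $\kappa\le Ch$ on $\mathcal C$.

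Choose a smooth $\psi_0$ with values in $[0,1]$ and support inside these cells. Require $\psi_0=1$ on the concentric half-size cells and $|\nabla\psi_0|\le C/h$. For a small constant $\theta_0\le1/2$ to be fixed below, let

$$
\theta=\theta_0\Phi/(2|\mathcal C|)\le\theta_0 .
$$

Take a smooth 1-periodic $\tau$ with values in $[0,1]$ and mean $\theta$, equal to one on an interval of length $\theta/2$. Set

$$
\psi(t,s)=\psi_0(t,s)\,\tau(Nt),\qquad\pi^0=(1-\psi)\pi^* .
$$

Since $\kappa|\nabla\psi_0|\le C$, both $\psi_0\pi^*$ and $\pi^0$ are $C$-Lipschitz in $s$, independently of $\varepsilon,\theta_0,N$.

The functions $t\mapsto\mathbb E(\psi_0\kappa^2)(t,S_t)$ are equicontinuous over all admissible controls. We can therefore fix $N$ so large that the following hold:

- $\int_0^T\tau(Nt)\,dt\le2\theta T$;
- $\psi=1$ on a finite union $O$ of disjoint open boxes with $|O|\ge c\theta_0\Phi$;
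- $\int\psi\kappa^2d\mu\le\theta\int\psi_0\kappa^2d\mu+\theta_0\varepsilon$ for every admissible control.

Now use (4) and $\theta h^2|\mathcal C|=\theta_0\varepsilon$. Every admissible $\pi$ satisfies

$$
\int\psi\kappa^2d\mu\le C\theta_0\big(\varepsilon+\varepsilon(\pi)\big). \tag{13}
$$

**Step 2: thin cash layers.** Shrink the boxes of $O$ to obtain $O_1\Subset O$ with $|O_1|\ge|O|/2$. Take $\xi\in C_c^\infty(O;[0,1])$ equal to one on $O_1$.

Let $\phi$ be smooth and 1-periodic, with values in $[0,1]$. Require it to equal one on an open interval of length $1-\varsigma$ and to vanish on some interval. The constant $\varsigma\le1/2$ is fixed in Step 4; for part (a) alone, take $\varsigma=1/2$.

For $\bar\pi\in\mathcal K\setminus\{0\}$ and $\ell>0$, define

$$
a_\ell=\xi\,\phi(z/\ell),\qquad\pi^\ell=\pi^0+a_\ell\bar\pi .
$$

This feedback is Lipschitz. It is feasible because $\pi^0=0$ on $O$. We now let $\ell\downarrow0$ with all other choices fixed.

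Since $\phi$ vanishes on an interval, there is a smooth periodic $F$ with $F''=1$ on $\{\phi>0\}$. On the support of $\xi$ we have $\pi^\ell=a_\ell\bar\pi$, so

$$
(\partial_t+\mathcal L^{\pi^\ell})\big[\ell^2\xi F(z/\ell)\big]=\tfrac12\,\xi a_\ell^2\,\bar\pi^\top\Sigma\bar\pi+O(\ell).
$$

Itô's formula and $a_\ell\le\xi$ give

$$
\sup_{t,s}\ \mathbb E_{t,s}\int_t^Ta_\ell(t',S^\ell_{t'})^3\,dt'=O(\ell). \tag{14}
$$

By Hölder's inequality, the corresponding integrals of $a_\ell$ and $a_\ell^2$ also tend to zero.

**Step 3: the loss and part (a).** Convexity of $\mathcal G$ and Lemma 1 give

$$
\mathcal G(\pi^\ell)\le\psi\,\mathcal G(0)+Ca_\ell\le C\psi\kappa^2+Ca_\ell .
$$

By (2), (13) and (14),

$$
\varepsilon(\pi^\ell)\le C\theta_0\big(\varepsilon+\varepsilon(\pi^\ell)\big)+o(1).
$$

Require $C\theta_0\le1/4$. Then $\varepsilon(\pi^\ell)\le\varepsilon$ for small $\ell$.

Let $E_\ell$ be the open subset of $O_1$ where $z/\ell$, modulo one, lies in the chosen interval on which $\phi=1$. On this set $\pi^\ell=\bar\pi$. Moreover, $|E_\ell|\to(1-\varsigma)|O_1|$, and $\mu(E_\ell)\to0$ by (14).

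There are two cases for the choice of $\bar\pi$.

- *Case I: $\min_{\mathcal D}\kappa>0$.* Choose $\bar\pi$ with $0<|\bar\pi|\le\frac12\min_{\mathcal D}\kappa$.
- *Case II: $\kappa$ has a zero in $\mathcal D$.* Fix any $\bar\pi\ne0$ in $\mathcal K$. By (9), $h\to0$ as $\varepsilon\to0$. Hence $\kappa\le|\bar\pi|/2$ on $\mathcal C$ for $\varepsilon\le\varepsilon_0$.

In both cases $|\pi^\ell-\pi^*|\ge c$ on $E_\ell$. This proves (a).

**Step 4: the restart fields.** Suppose Assumption 3 holds, and choose $c_1>0$ with $\Upsilon^*\ge4c_1$ on $\mathcal D$. Superscripts $0$ and $\ell$ refer to $\pi^0$ and $\pi^\ell$. Dynkin's formula gives

$$
(H_i^0-H_i^*)(t,s)=\mathbb E_{t,s}\int_t^T\big[(\mathcal L^{\pi^0}-\mathcal L^{\pi^*})H_i^*\big](t',S^0_{t'})\,dt' .
$$

The function in brackets vanishes outside $\mathcal D$ and is bounded by $C\tau(Nt')$. For $i=1$, its Lipschitz constant in $s$ is also at most $C\tau(Nt')$, by Assumption 3 and the Lipschitz bound on $\psi_0\pi^*$. The flow of $\pi^0$ is $C$-Lipschitz in $L^2$. Hence, almost everywhere on $\mathcal D$,

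$$
|\Upsilon^0-\Upsilon^*|\le C\theta_0 .
$$

Require also that this bound be at most $c_1/2$. This fixes $\theta_0$, independently of $\varepsilon$ and $\bar\pi$.

Synchronous coupling and (14) give $\mathbb E\sup|S^\ell-S^0|^2\to0$, uniformly in the starting point. Thus $H_i^\ell\to H_i^0$ uniformly on $\mathcal D$. These fields are locally Lipschitz in $z$. Integrating the $z$-derivative over each box of $O_1$ therefore shows that $\int_{O_1}\Upsilon^\ell\to\int_{O_1}\Upsilon^0$. For small $\ell$,

$$
\int_{O_1}\Upsilon^\ell\ge3c_1|O_1| . \tag{15}
$$

Two solutions with the same initial factor share their factor path. By pathwise uniqueness, their wealth paths cannot cross. Since $A\ge1$, the function $\varphi_1$ is nonincreasing, so $\partial_zH_1^\ell\le0$. It follows that

$$
\Upsilon^\ell\le-H_1^\ell-H_2^\ell\le C_1\quad\text{on }\mathcal D,
$$

where $C_1\ge c_1$ is independent of the feedback.

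With (15), this shows that $\Upsilon^\ell\ge c_1$ on a fraction at least $2c_1/C_1$ of $O_1$. Fix $\varsigma=c_1/(2C_1)$ and put $E=E_\ell\cap\{\Upsilon^\ell\ge c_1\}$. For small $\ell$,

$$
|E|\ge(c_1/C_1)|O_1|\ge c\,\Phi,\qquad c_1\le\Upsilon^\ell\le C_1\ \text{ on }E .
$$

Part (a) remains true for this smaller set.

**Step 5: parts (b) and (c).** On the open set $E_\ell$, the generator is uniformly elliptic with Lipschitz coefficients. The field $H_1^\ell$ is continuous and is a martingale along restarted paths. On small cylinders it therefore equals the classical solution of the Cauchy–Dirichlet problem with the same boundary values (Friedman, 1964, Chapter 3). So it is $C^{1,2}$ on $E_\ell$, and (1) applies.

Joint nondegeneracy of $v$ and $\sigma_Y$ now yields

$$
|\chi^\ell-\chi^*|\ge c\,|\Upsilon^\ell\bar\pi-\Upsilon^*\pi^*|\quad\text{on }E .
$$

In Case I, require also $C_1|\bar\pi|\le c_1\min_{\mathcal D}\kappa$. The last norm is then at least $3c_1\min_{\mathcal D}\kappa$. In Case II it is at least $c_1|\bar\pi|-Ch$, which is bounded below after decreasing $\varepsilon_0$. This proves (b).

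Under the hypotheses of (c), Case II applies, and $\pi^*$ is interior to $\mathcal K$ on $\mathcal C$ for small $\varepsilon$. Its first-order condition is $V_x\alpha=-xV_{xx}\Sigma\pi^*$, so $|\alpha|\le Ch$ there.

By (1), the linear coefficient of $\mathbb H(\cdot;\vartheta^\ell)$ on $E$ is $H_1^\ell\alpha+\Upsilon^\ell\Sigma\bar\pi$. Its norm is at least $c$ for small $\varepsilon$, while the quadratic coefficient is bounded. Hence the gradient of $\mathbb H(\cdot;\vartheta^\ell)$ does not vanish on a fixed ball about $0$ contained in $\operatorname{int}\mathcal K$. The maximizer $\widehat\pi$ lies outside that ball, whereas $|\pi^*|\le Ch$. This proves (c). ∎
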